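# Representing convex cones by cones without a finite duality gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

A closed convex cone has property (B) of Shapiro and Nemirovski if no linear conic problem over it has a finite nonzero duality gap. We ask which cones have a strictly feasible lifted representation over a finite product of such cones. We show that in a full dimensional cone with such a representation, every infinite set in general position contains two points with an interior sum. This excludes the $3\times3$ positive semidefinite cone and a moment cone in $\mathbb R^5$, whatever the number and dimensions of the factors. We also show that a product of $m$ nonpolyhedral cones needs at least $m$ factors. In dimension at most four, every closed convex cone definable in an o-minimal structure has such a representation.

**Key words:** linear conic problems, duality gap, lifts of convex cones, semidefinite programming.

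## 1 Introduction

Let $K$ be a closed convex cone in a finite dimensional Euclidean space $\mathcal X$, and let $K^*$ be its dual cone. A linear mapping $A$ and vectors $b,c$ determine the problems

$$(P)\qquad \operatorname{Min}\ \langle c,x\rangle\ \text{ subject to }\ Ax+b=0,\ x\in K,$$

$$(D)\qquad \operatorname{Max}\ \langle b,\lambda\rangle\ \text{ subject to }\ A^*\lambda+c\in K^*.$$

Shapiro and Nemirovski [11] considered two properties of $K$, each required for all data:

(A) $\operatorname{val}(P)=\operatorname{val}(D)$ whenever at least one of the problems is feasible.

(B) $\operatorname{val}(P)=\operatorname{val}(D)$ whenever both are feasible.

They proved that (A) characterizes polyhedral cones. They also proved that (B) holds if $\dim K\le3$, or if all faces other than $\{0\}$ and $K$ are rays. Zălinescu [12] showed that polyhedrality of the nontrivial faces is neither necessary nor sufficient for (B). Lourenço [6] showed that it suffices when imposed on both $K$ and $K^*$.

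Thus the orthant, the Lorentz cones, and the three dimensional exponential and power cones all have (B). Models use products of these cones, and products can have finite gaps [11, Example 1]. One may wonder whether all finite gaps, including those of semidefinite programming, arise in this way.

A *representation* of $K$ with *factors* $Q_1,\dots,Q_m$ is an identity

$$K=\pi(V\cap Q),\qquad Q=Q_1\times\dots\times Q_m,$$

where the $Q_i$ are finite dimensional closed convex cones, $V$ is a linear subspace and $\pi$ is linear. It is *proper* if $V$ meets the relative interior of $Q$ [4]. A *(B)-representation* is a proper representation whose factors all have (B).

- Does every closed convex cone have a (B)-representation?

Without properness the question would be trivial (Example 3).

We show in section 3 that the answer is negative. The positive semidefinite cones $\mathcal S^n_+$, $n\ge3$, have no (B)-representation, and neither does a semialgebraic cone in $\mathbb R^5$. We also bound from below the number of factors needed for a product of cones. In section 4 we show that five is the least dimension of a counterexample among cones definable in an o-minimal structure. We do not know whether there is a nondefinable counterexample in $\mathbb R^4$.

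The closest earlier results are the following. Fawzi [3] proved that $\mathcal S^3_+$ cannot be represented by Lorentz cones, and Averkov [1] that $\mathcal S^n_+$ cannot be represented by smaller semidefinite cones. Saunderson [9] extended their neighborliness obstruction to all factors with short chains of faces. For $\mathcal S^3_+$, his theorem excludes factors whose nontrivial faces are rays. Our result contains this case.

We take from these papers the idea of testing a factorization on a neighborly family. Their counting arguments do not apply here, since a cone with (B) can contain arbitrarily large finite neighborly families (Example 4). We use a limiting argument instead.

## 2 Preliminary results

The tangent cone to $K$ at $x\in K$ is $T_K(x):=\operatorname{cl}(K+\mathbb Rx)$. Its dual is $K^*\cap x^\perp$.

Property (B) is unchanged if $\mathcal X$ is replaced by the span of $K$. Hence we take all factors to have nonempty interiors. If both problems are feasible, $x_0$ is feasible for $(P)$, and $L=\ker A$, then the gap equals

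$$\inf\{\langle s,x\rangle: x\in(x_0+L)\cap K,\ s\in(c+L^\perp)\cap K^*\}.$$

Therefore $K$ has (B) if and only if $K^*$ does.

We use the following standard fact [11, section 3]. If both problems are feasible, there are $w_j\in K$ with $Aw_j+b\to0$ and $\langle c,w_j\rangle\to\operatorname{val}(D)$. It gives a geometric form of (B).

**Proposition 1** *The cone $K$ has (B) if and only if, for every linear subspace $M$,*

$$x\in K,\quad s\in K^*\cap M^\perp,\quad \langle s,x\rangle>0,\quad y\in\operatorname{cl}(K+M)\quad\Longrightarrow\quad x+y\in K+M.\tag{1}$$

**Proof.** Assume (1), and let $x$ and $\lambda_0$ be feasible for $(P)$ and $(D)$. Replacing $c$ by $s:=A^*\lambda_0+c$ shifts both values by the same constant. Then $0\le\operatorname{val}(D)\le\operatorname{val}(P)\le\langle s,x\rangle$, so we may assume $\langle s,x\rangle>0$.

Put $M:=\ker A\cap s^\perp$. Modulo $M$, the points $w_j$ converge to some $y\in\operatorname{cl}(K+M)$ with $Ay+b=0$ and $\langle s,y\rangle=\operatorname{val}(D)$. For $0<\theta<1$, apply (1) to $\theta x$ and $(1-\theta)y$. This gives a feasible point with objective value $\theta\langle s,x\rangle+(1-\theta)\operatorname{val}(D)$. Letting $\theta\to0$ shows that there is no gap.

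Conversely, let $M,x,s,y$ violate (1). Choose $\mu>0$ with $\kappa:=\mu\langle s,x\rangle-\langle s,y\rangle>0$. Take $A$ with kernel $M+\mathbb R(y-\mu x)$, and put $b:=-Ax$, $c:=s$. Both problems are feasible.

A feasible point in $x+t(y-\mu x)+M$ has objective value $\langle s,x\rangle-t\kappa$. Here $t<1/(1+\mu)$, since otherwise adding $(t+t\mu-1)x$ would give $t(x+y)\in K+M$. If $\lambda$ is dual feasible, then $s':=A^*\lambda+s$ lies in $K^*\cap M^\perp$. Hence $0\le\langle s',y\rangle=\mu\langle s',x\rangle-\kappa$, while $\langle b,\lambda\rangle=\langle s-s',x\rangle$. Consequently

$$\operatorname{val}(D)\le\langle s,x\rangle-\frac\kappa\mu<\langle s,x\rangle-\frac\kappa{1+\mu}\le\operatorname{val}(P).\qquad∎$$

If (1) is violated, then $K+M$ is not closed, so $K\cap M\neq\{0\}$. Also, $x+y$ is a boundary point of $K+M$. Thus there are nonzero vectors

$$z\in K\cap M,\qquad \sigma\in K^*\cap M^\perp,\qquad\text{with }\ \langle\sigma,x\rangle=\langle\sigma,y\rangle=0.\tag{2}$$

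Applying $s$ shows that $x$ and $z$ are linearly independent.

The next lemma is one direction of the factorization theorem of Gouveia, Parrilo and Thomas [4], together with a bound.

**Lemma 1** *A proper representation of $K$ yields mappings $\varphi_i:K\to Q_i$ and $\psi_i:K^*\to Q_i^*$, with each $\psi_i$ bounded on bounded sets, such that*

$$\langle f,v\rangle=\sum_{i=1}^m\langle\psi_i(f),\varphi_i(v)\rangle\qquad(f\in K^*,\ v\in K).\tag{3}$$

**Proof.** Let $\varphi(v)\in V\cap Q$ be any preimage of $v$. Properness gives $(V\cap Q)^*=Q^*+V^\perp$, so we can choose $\psi(f)\in Q^*\cap(\pi^*f+V^\perp)$. Then (3) holds. If $Q$ contains the ball of radius $\varepsilon$ about $u\in V$, then $\varepsilon\|\psi(f)\|\le\langle\psi(f),u\rangle=\langle f,\pi u\rangle$. ∎

All terms in (3) are nonnegative, so they all vanish when $\langle f,v\rangle=0$.

Call a sequence in a linear space $W$ *spanning for $W$* if every proper subspace of $W$ contains only finitely many of its terms. This property passes to subsequences. Every sequence has a subsequence that is spanning for some subspace: take one whose span has the least dimension. A set not covered by finitely many hyperplanes contains a spanning sequence: choose each term outside all proper subspaces spanned by earlier terms.

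If $K$ has nonempty interior and finitely many hyperplanes cover its boundary, then $K$ is a finite union of closed cells of their arrangement, and so is polyhedral. Hence a cone with nonempty interior has (A) exactly when each sequence in it that is spanning for $\mathcal X$ has an interior term.

## 3 Discussion of (B)-representations

For (B), one term is replaced by a sum of two terms.

**Proposition 2** *Suppose that $K$ has nonempty interior and has a (B)-representation. Then every sequence in $K$ that is spanning for $\mathcal X$ has two terms whose sum is interior to $K$.*

This is the case $k=2$ of the following statement.

**Proposition 3** *Let $k\ge2$, and let $\{v_j\}\subset K$ be spanning for $\mathcal X$. Suppose that the sum of any $k$ terms lies on the boundary of $K$. Then, in every proper representation of $K$, some factor $Q_i$ has tangent cones*

$$Q_i=T_0\subsetneq T_1\subsetneq\dots\subsetneq T_{k-2},$$

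*none of which has (B).*

The main step is the following lemma. The basis in its proof is a sequence of lexicographic tangent directions (compare [8]).

**Lemma 2** *Let $Q$ have (B), let $\{a_j\}\subset Q$ be spanning for $W$, and suppose that $Q^*\not\subset W^\perp$. After passing to a subsequence, there is a subspace $M\subset W$ with the following properties.*

*(a) $Q^*\cap M^\perp\not\subset W^\perp$.*

*(b) Let $x\in Q$ be not orthogonal to $Q^*\cap M^\perp$. Suppose that, along some further subsequence, $g_j\in Q^*$, $\langle g_j,x\rangle=\langle g_j,a_j\rangle=0$ and $g_j\to g$. Then $g\in W^\perp$.*

**Proof.** Pass to a subsequence along which $a_j/\|a_j\|$ converges to some $z_1$. The projections of the $a_j$ onto $W\cap z_1^\perp$ are spanning for that space, so we can repeat this step. We obtain an orthonormal basis $z_1,\dots,z_d$ of $W$ with

$$a_j=\sum_{q=1}^d\varepsilon_{qj}z_q,\qquad \varepsilon_{qj}>0,\qquad \varepsilon_{q+1,j}/\varepsilon_{qj}\to0.$$

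Put $M_q:=\operatorname{span}\{z_1,\dots,z_q\}$ and $M_0:=\{0\}$. Dividing $a_j$ by $\varepsilon_{qj}$ shows that $z_q\in\operatorname{cl}(Q+M_{q-1})$. Let $p$ be the least index with $Q^*\cap M_p^\perp\subset W^\perp$. Then $1\le p\le d$, and $M:=M_{p-1}$ satisfies (a).

Let $x$ be as in (b). For each $q\le p$, Proposition 1 applied to $M_{q-1}$ gives $u_q\in z_q+M_{q-1}$ with $x+u_q\in Q$. The passage from the $z_q$ to the $u_q$ is triangular with unit diagonal. Hence

$$a_j=\sum_{q=1}^p\eta_{qj}u_q+r_j,\qquad \eta_{qj}/\varepsilon_{qj}\to1,\qquad \|r_j\|=o(\varepsilon_{pj}).$$

We have $\langle g_j,u_q\rangle=\langle g_j,x+u_q\rangle\ge0$, and

$$\sum_{q=1}^p\eta_{qj}\langle g_j,u_q\rangle=-\langle g_j,r_j\rangle=o(\varepsilon_{pj}).$$

For large $j$, each $\eta_{qj}$ is at least $\varepsilon_{pj}/2$. Thus $\langle g,u_q\rangle=0$ for all $q\le p$, and $g\in Q^*\cap M_p^\perp\subset W^\perp$. ∎

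**Proof of Proposition 3.** Take the mappings of Lemma 1 and put $a_{ij}:=\varphi_i(v_j)$. Passing to a subsequence, assume that $\{a_{ij}\}_j$ is spanning for a subspace $W_i$, for every $i$.

We choose indices $j_1<\dots<j_{k-2}$ successively, and write

$$G_{i0}:=Q_i^*,\qquad G_{il}:=Q_i^*\cap\{a_{ij_1},\dots,a_{ij_l}\}^\perp.$$

By the spanning property, $j_{l+1}$ can be taken so large that $G_{i,l+1}\ne G_{il}$ for every $i$ with $G_{il}\not\subset W_i^\perp$. The cone $G_{il}^*$ is the tangent cone to $Q_i$ at $a_{ij_1}+\dots+a_{ij_l}$.

Let $I$ be the set of $i$ with $G_{i,k-2}\not\subset W_i^\perp$. For $i\in I$, the chain $G_{i0}^*\subset\dots\subset G_{i,k-2}^*$ is strict. Suppose, for a contradiction, that each of these chains has a member $T^i$ with (B).

Apply Lemma 2 to $T^i$ and $\{a_{ij}\}_j$, for each $i\in I$ in turn. This gives a common subsequence $J$ and subspaces $M^i$. By (a) and the spanning property, there is an index $r$, larger than all $j_l$, such that for every $i\in I$ the point $a_{ir}$ is not orthogonal to $(T^i)^*\cap(M^i)^\perp$.

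For $j\in J$ with $j>r$, the hypothesis gives a unit vector $f_j\in K^*$ orthogonal to $v_{j_1},\dots,v_{j_{k-2}},v_r,v_j$. By (3), $\psi_i(f_j)$ belongs to $G_{i,k-2}$ and is orthogonal to $a_{ir}$ and $a_{ij}$. Along a further subsequence, $f_j\to f$ and $\psi_i(f_j)\to g^i$ for all $i$.

Now $g^i\in W_i^\perp$ for every $i$. For $i\in I$ this follows from (b), since $G_{i,k-2}\subset(T^i)^*$. For $i\notin I$ it follows from the definition of $I$. Passing to the limit in (3), we find that $f$ is orthogonal to every $v_j$. This is impossible, because $\|f\|=1$ and the $v_j$ span $\mathcal X$. ∎

Lemma 2 also bounds the number of factors. The next result extends the observation in [11] that a product with a nonpolyhedral cone has a finite gap.

**Proposition 4** *Let $C_1,\dots,C_m$ be nonpolyhedral closed convex cones. Every (B)-representation of $C_1\times\dots\times C_m$ has at least $m$ factors. Every (B)-representation of $\mathbb R_+\times C_1\times\dots\times C_m$ has at least $m+1$ factors. Both bounds are attained if all $C_l$ have (B).*

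**Proof.** Regard each $C_l$ as a cone in its own span, and embed the blocks and their duals in the product $K$ and in $K^*$. Fix $l$. Choose a spanning sequence $\{v_j\}$ on the boundary of $C_l$, and unit vectors $f_j\in C_l^*\cap v_j^\perp$.

Pass to a subsequence such that $\{\varphi_i(v_j)\}_j$ is spanning for some $W_i$, $f_j\to f$, and $\psi_i(f_j)\to g^i$. Since $f$ is not orthogonal to all $v_j$, there is an index $i=i(l)$ with $g^i\notin W_i^\perp$. In particular, the $i$th term of (3) is not identically zero on $C_l^*\times C_l$.

Let $w$ belong to another block, and let $e$ belong to the dual of that block. By (3), $\psi_i(e)\in Q_i^*\cap W_i^\perp$, and $x:=\varphi_i(w)$ is orthogonal to every $\psi_i(f_j)$. If $\langle\psi_i(e),x\rangle>0$, then Lemma 2(b) gives $g^i\in W_i^\perp$, which is false.

Hence the $i(l)$th term of (3) vanishes on every other block. The indices $i(1),\dots,i(m)$ are therefore distinct, and a block $\mathbb R_+$ requires one more. The identity representations give the last assertion. ∎

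**Example 1** The matrices $uu^T$, $u\in\mathbb R^n$, are not covered by finitely many hyperplanes, since a product of nonzero quadratic forms is nonzero. They therefore contain a spanning sequence, and any $n-1$ of them have a singular sum. Thus $\mathcal S^n_+$ has no (B)-representation for $n\ge3$.

Moreover, every proper representation of $\mathcal S^n_+$ has a factor with a chain of $n-2$ tangent cones that all fail (B). The number $n-2$ is best possible. Indeed, the tangent cones of $\mathcal S^n_+$ itself are products of a subspace and a cone $\mathcal S^r_+$, and they have (B) for $r\le2$.

Taking $u\ge0$ shows that the completely positive and doubly nonnegative cones also have no (B)-representation for $n\ge3$.

**Example 2** Let $\Theta\subset\mathbb R$ be infinite and compact, and let $K$ be generated by the vectors $v(t):=(1,t,\dots,t^d)$, $t\in\Theta$. Then $K$ has a (B)-representation if and only if $d\le3$.

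The dual cone consists of the polynomials of degree at most $d$ that are nonnegative on $\Theta$. Any sequence of distinct points $v(t_j)$ is spanning. For $d\ge4$, the polynomials $(t-t_i)^2(t-t_j)^2$ put all pairwise sums on the boundary, so Proposition 2 applies. The choice $\Theta=[0,1]$, $d=4$ gives a semialgebraic counterexample in $\mathbb R^5$.

For $d\le2$ the cone itself has (B). Let $d=3$, $\alpha=\min\Theta$ and $\beta=\max\Theta$. A polynomial in $K^*$ that is positive at $\alpha$ and $\beta$ factors as $q_1q_2$, where $\deg q_1\in\{0,2\}$ and $q_2>0$ on $[\alpha,\beta]$. It does not span an extreme ray, since $q_2$ can be perturbed by any small affine function. Hence $K=T_K(v(\alpha))\cap T_K(v(\beta))$. Both tangent cones have (B), because their duals have dimension at most three.

**Example 3** Every nonzero pointed closed convex cone is isomorphic to a face of a cone with (B). Let $\Lambda\subset\mathbb R^n$ be a compact base of it. Add the unit ball of $\mathbb R^{n+1}$ to $\Lambda\times\{0\}$, and let $Q$ be the cone over the resulting body. This body is smooth, so the nontrivial faces of $Q^*$ are rays, and $Q$ has (B). The set $\Lambda\times\{1\}$ is a face of the body.

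Thus properness cannot be omitted in Proposition 2. It can be omitted if all faces of all factors have (B), since one can pass to the smallest face of $Q$ containing $V\cap Q$. This applies to the factors excluded for $\mathcal S^3_+$ in [3, 9].

**Example 4** For each $k\ge2$ we construct a cone with (B) that has no representation by factors whose chains of nonempty faces have at most $k+1$ members.

In the unit ball $D\subset\mathbb R^{2k+1}$ take small disjoint caps $D_n:=\{u\in D:\langle e_n,u\rangle\ge1-2\alpha_n\}$, $n>2k$, with $\|e_n\|=1$ and $\alpha_n>0$, which shrink to a point outside all of them. In the hyperplane $\langle e_n,u\rangle=1-\alpha_n$ place a cyclic $2k$-polytope $Z_n\subset\operatorname{int}D$ with $n$ vertices, given there by affine inequalities $\ell(u)\le0$. Define the polyhedron $P_n$ by

$$\langle e_n,u\rangle\le1-\alpha_n,\qquad \langle e_n,u\rangle+\varepsilon_n\ell(u)\le1-\alpha_n\quad\text{for all these }\ell,$$

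with $\varepsilon_n>0$ so small that all inequalities are strict on $D\setminus D_n$. Let $K_n$ be the cone over $D\cap P_n$, and put $K:=\bigcap_nK_n$. Any $k$ vertices of $Z_n$ are the vertex set of a face of $P_n$, and so generate an exposed face of $K$. The nonrepresentability now follows from [9, Theorem 1.4].

Each $K_n$ has (B). If a feasible set meets the interior of the cone over $D$, this follows from the polyhedral refinement of Slater's condition [7, Theorem 20.1]. Otherwise the feasible set lies in a ray, so it is a point or contains $0$. In the first case the optimal set is nonempty and bounded, which excludes a gap [11, section 3]. In the second case $b=0$ and both values are zero.

Suppose that $K$ violates (1), and take $z,\sigma$ from (2). The face $K\cap\sigma^\perp$ has dimension at least two, so its relative interior lies over $\operatorname{int}D$. Hence an inequality of some $P_n$ is active on the face, which therefore lies over $D_n$. The cones $K$ and $K_n$ agree near its nonzero points. By convexity, $s,\sigma\in K_n^*$ and $K_n\cap\sigma^\perp=K\cap\sigma^\perp$. Now (1) for $K_n$ gives $x+y\in(K_n\cap\sigma^\perp)+M\subset K+M$, a contradiction.

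## 4 Cones of dimension four

In this section *definable* refers to a fixed o-minimal expansion of the real field [2]. Semialgebraic sets are always definable, and one may also allow the exponential function and real powers. For semialgebraic cones of dimension three, Scheiderer [10] obtained representations by Lorentz cones. Our factors will depend on $K$.

**Proposition 5** *Every definable closed convex cone $K\subset\mathbb R^4$ has a (B)-representation with factors of dimension at most four.*

We need two lemmas, which do not use definability.

**Lemma 3** *Let $\{0\}\ne C\subset D$ be closed convex cones, where $D$ is pointed, has nonempty interior, and $\dim D\ge2$. There is a closed convex cone $Q$ with $C\subset Q\subset D$ such that:*

*(a) $Q\cap\partial D=C\cap\partial D$;*

*(b) $T_Q(z)=T_D(z)$ for all nonzero $z\in C\cap\partial D$;*

*(c) every proper face of $Q$ of dimension at least two lies in $\partial D$.*

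**Proof.** Work in the affine hull of a compact base $D_1$ of $D$, and put $C_1:=C\cap D_1$. For $R>\max_{D_1}\|u\|^2$, define

$$h(u):=\sqrt{\operatorname{dist}(u,\partial D_1)\,(R-\|u\|^2)},\qquad Q_1:=\{u\in D_1:\operatorname{dist}(u,C_1)\le h(u)\}.$$

Let $Q$ be the cone generated by $Q_1$. The function $h$ is a geometric mean of concave functions, so it is concave and $Q_1$ is convex. Since $h=0$ on $\partial D_1$, (a) holds.

Let $z\in C_1\cap\partial D_1$ and $w\in\operatorname{int}D_1$. At $z+\varepsilon(w-z)$, the distance to $C_1$ is $O(\varepsilon)$, while $h$ is at least a positive multiple of $\sqrt\varepsilon$. This gives (b).

Since $R-\|u\|^2$ is strictly concave, the midpoint inequality for $h$ is strict for two distinct points whose midpoint is interior to $D_1$. If both points belong to $Q_1$, their midpoint is then interior to $Q_1$. This gives (c). ∎

Let $Z,S\subset\mathbb R^4$ be closed convex cones with nonempty interiors and $S\subset Z^*$. For nonzero orthogonal vectors $z\in Z$ and $\sigma\in S$, put $F:=Z\cap\sigma^\perp$ and $N:=S\cap z^\perp$. Call $(z,\sigma)$ *critical* if $F$ is not orthogonal to $N$.

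**Lemma 4** *Suppose that every critical pair satisfies*

$$N^*\cap\sigma^\perp\subset\operatorname{cl}(F+\mathbb Rz).\tag{4}$$

*Then some cone $Q$ with $Z\subset Q\subset S^*$ has (B).*

**Proof.** Apply Lemma 3 to $Z\subset S^*$. Suppose that the resulting $Q$ violates (1), and take $z,\sigma$ from (2). The face $Q\cap\sigma^\perp$ contains the independent vectors $x,z$. By (c) and (a), it equals $F$. By (b), $Q^*\cap z^\perp=N$, so $s,\sigma\in N$. Thus $(z,\sigma)$ is critical.

If $x,y$ are dependent modulo $M$, applying $s$ gives $y\in\mathbb R_+x+M$. Then $x+y\in Q+M$, a contradiction. Otherwise $M=\mathbb Rz$, and $x,y,z$ form a basis of $\sigma^\perp$. In this case $y\in T_Q(z)=N^*$, so $y\in\operatorname{cl}(F+\mathbb Rz)$ by (4). Hence $x+y$ is in the relative interior of this closure. It therefore belongs to $F+\mathbb Rz\subset Q+M$, again a contradiction. ∎

**Proof of Proposition 5.** If $K$ or $K^*$ has dimension at most three, then $K$ has (B). So assume that both have nonempty interiors. Let $\Lambda,\Lambda'$ be compact bases of $K,K^*$, and let $X,X'$ be the closures of their sets of extreme points. Fix closed three dimensional balls $O\subset\operatorname{ri}\Lambda$ and $O'\subset\operatorname{ri}\Lambda'$. For compact $E\subset X$ and $U\subset X'$, put

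$$Z:=\operatorname{cone}(E\cup O),\qquad S:=\operatorname{cone}(U\cup O').$$

Call $E\times U$ *separable* if some cone with (B) lies between $Z$ and $S^*$. This notion passes to smaller sets, and it is symmetric under the exchange of $K$ and $K^*$.

*Step 1: reduction to a local statement.* Suppose that finitely many separable sets $E_l\times U_l$, with cones $Q_l$, cover $X\times X'$. For $v\in X$ put $K_v:=\bigcap\{Q_l:v\in E_l\}$. The corresponding sets $U_l$ cover $X'$, so $v\in K_v\subset K$. Hence $K$ is the sum of the finitely many distinct cones $K_v$. This representation is proper, because the center of $O$ is interior to every $Q_l$.

By compactness, it suffices to cover a neighborhood of each $(p,\sigma_0)\in X\times X'$ by finitely many separable sets. If $\langle\sigma_0,p\rangle>0$, small neighborhoods give no critical pairs and Lemma 4 applies. So let $\langle\sigma_0,p\rangle=0$.

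*Step 2: reduction to two arcs.* Call $v\in\Lambda$ and $\sigma\in\Lambda'$ *neighbors* if they are orthogonal. Call them *regular* if, in addition, neither has another neighbor.

Let $\Omega$ be the interior, relative to the surface $\partial\Lambda$, of the set of extreme points. By definability, $\dim(X\setminus\Omega)\le1$. A point of $\Omega$ lies on no boundary segment, so it is regular if its supporting plane is unique. The points with several supporting planes form a definable null set in $\partial\Lambda$. Thus the closure $\Sigma$ of the set of nonregular points of $X$ has dimension at most one.

By cell decomposition, near $p$ the set $\Sigma\setminus\{p\}$ consists of finitely many disjoint $C^4$ arcs $\gamma_j(t)$, $0<t\le\rho_0$, with $\|\gamma_j(t)-p\|=t$. Each has a limiting direction at $p$. Put $\Gamma_j:=\gamma_j\cup\{p\}$. The closed sets

$$H_0:=\{v:\operatorname{dist}(v,\Gamma_j)\ge\|v-p\|^2\text{ for all }j\},$$

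$$H_j:=\{v:\operatorname{dist}(v,\Gamma_j)\le\|v-p\|^2,\ \operatorname{dist}(v,\Gamma_j)\le\operatorname{dist}(v,\Gamma_l)\text{ for all }l\}$$

cover $X$. Let $E$ be the intersection of $X$ with one of these sets and with the closed ball of radius $\rho<\rho_0$ about $p$.

All nonregular points of $E$ lie in a set $\Gamma=\{p\}\cup\gamma\subset E$, where $\gamma$ is either empty or one arc $\gamma(t)$, $0<t\le\rho$. In the second case, $(v-p)/\|v-p\|$ tends to the limiting direction $g$ of $\gamma$ as $v\to p$ in $E$.

Construct $U$ and $\Delta=\{\sigma_0\}\cup\delta$ in the same way at $\sigma_0$, with radius $\rho'$. There are finitely many choices of the sets $H_j$ on the two sides. For each choice, it suffices to find radii that make $E\times U$ separable.

*Step 3: zeros along an arc.* We may take $\rho_0$ so small that $\operatorname{span}\Gamma$ is independent of $\rho$ and the following hold for $f\in K^*$.

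(i) If $f$ vanishes at two points of $\gamma$, then $f\perp\Gamma$.

(ii) If $\dim\operatorname{span}\Gamma\le3$ and $f$ vanishes at $p$ and at a point of $\gamma$, then $f\perp\Gamma$.

Indeed, germs of definable functions at $0^+$ form a differential field with constants $\mathbb R$, so linearly independent germs have a nonzero Wronskian. Thus all initial Wronskians of a basis of a $d$ dimensional space of germs have no zeros on some interval $(0,\rho_0)$. A nonzero member of the space then has at most $d-1$ zeros there, counting multiplicity [5, Chapter XI].

The functions $\langle f,\gamma(\cdot)\rangle$, $f\in\mathbb R^4$, form a space of dimension at most four. In case (ii), those with $f\perp p$ form a space of dimension at most two. For $f\in K^*$ every zero is at least double, which proves (i) and (ii).

Arrange the same properties for $\Delta$. By definability, we may also assume that each of the relations

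$$\gamma(t)\perp\sigma_0,\qquad\gamma(t)\perp\Delta,\qquad\delta(t)\perp p,\qquad\delta(t)\perp\Gamma$$

holds for all $t$ or for none.

*Step 4: critical pairs.* Let $(z,\sigma)$ be critical. Write $z$ and $\sigma$ as positive combinations of points $z_a\in E$ and $\tau_l\in U$. Points of $O$ and $O'$ cannot occur, since $z\perp\sigma$. There are $x\in E\cap F$ and $s\in U\cap N$ with $\langle s,x\rangle>0$. In every list

$$x,\ \tau_l,\ z_a,\ s\tag{5}$$

consecutive points are neighbors, $x\ne z_a$ and $s\ne\tau_l$. None of the four points is regular, so $x,z_a\in\Gamma$ and $\tau_l,s\in\Delta$.

If $\Gamma\perp\Delta$, there are therefore no critical pairs, and we are done. Assume otherwise. By Step 3, each point of $\delta$ has at most one neighbor in $\gamma$, and conversely.

*Suppose that $p$ has no neighbor in $\delta$.* Fix $\rho$, and take $\rho'$ so small that the endpoint $\gamma(\rho)$, if present, has no neighbor in $\delta$. In (5) we must have $\tau_l=\sigma_0$ and $s\in\delta$. Thus $z$ is a multiple of the unique neighbor $\gamma(t)$ of $s$, with $t<\rho$, and $\gamma\subset F$.

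The cone $\operatorname{cl}(F+\mathbb Rz)$ contains $x$ and the plane spanned by $z$ and $\gamma'(t)$. The functional $s$ is nonnegative on this cone, so it vanishes on the plane. Hence the cone contains $\{w\in\sigma^\perp:\langle s,w\rangle\ge0\}$. This proves (4), and Lemma 4 applies. The case where $\sigma_0$ has no neighbor in $\gamma$ is symmetric.

*Step 5: the remaining case.* Now both arcs are nonempty, $\gamma\perp\sigma_0$ and $\delta\perp p$. By (ii), no point of $\gamma$ is a neighbor of a point of $\delta$.

For small $t$, the function $\langle\delta(t),g\rangle$ is either always positive or always zero. In the second case, for small $\rho'$, the set $\Delta\subset\{p,g\}^\perp$ is a segment. Then $\delta(t)=\sigma_0+tg'$, and $g'$ is positive on $\gamma$. Exchanging $K$ and $K^*$ if necessary, we may therefore assume that $\langle\delta(t),g\rangle>0$ for $0<t\le\rho'$.

Let $Y$ consist of $g$ and the vectors $(v-p)/\|v-p\|$, $v\in(E\cup O)\setminus\{p\}$. It is compact by Step 2. Put

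$$N_0:=Z^*\cap p^\perp=\{f\in p^\perp:f\ge0\text{ on }Y\}.$$

This cone is pointed, and its interior in $p^\perp$ consists of the functionals that are positive on $Y$. All points of $\delta$ are such functionals, and $\sigma_0$ is not. In particular, $\operatorname{cone}Y+\mathbb Rp$ is closed and equals $N_0^*$.

Apply Lemma 3, in the space $p^\perp$, to $\operatorname{cone}\Delta\subset N_0$. We obtain a cone $N_1$ containing $\Delta$, with $T_{N_1}(\sigma_0)=T_{N_0}(\sigma_0)$, whose points outside $\mathbb R_+\sigma_0$ are positive on $Y$. Replace $S$ by the larger closed cone $S+N_1\subset Z^*$.

The new generators are orthogonal to $p$ and to no other point of $E\cup O$. The argument of (5) therefore shows that, up to scaling, the only critical pair of the enlarged cones is $(p,\sigma_0)$. For this pair $N=N_1$, and

$$N^*\cap\sigma_0^\perp=N_0^*\cap\sigma_0^\perp=\operatorname{cone}(Y\cap\sigma_0^\perp)+\mathbb Rp\subset\operatorname{cl}(F+\mathbb Rp).$$

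Lemma 4 gives a cone with (B) between $Z$ and $(S+N_1)^*\subset S^*$. Hence $E\times U$ is separable. ∎

## References

[1] G. Averkov, Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization, *SIAM J. Appl. Algebra Geom.*, 3: 128–151, 2019.

[2] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[3] H. Fawzi, On representing the positive semidefinite cone using the second-order cone, *Math. Program.*, 175: 109–118, 2019.

[4] J. Gouveia, P.A. Parrilo and R.R. Thomas, Lifts of convex sets and cone factorizations, *Math. Oper. Res.*, 38: 248–264, 2013.

[5] S. Karlin and W.J. Studden, *Tchebycheff Systems*, Interscience, New York, 1966.

[6] B.F. Lourenço, A weak constraint qualification for conic programs and a problem on duality gap, arXiv:1504.05630, 2015.

[7] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

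[8] V. Roshchina and L. Tunçel, Facially dual complete (nice) cones and lexicographic tangents, arXiv:1704.06368, 2017.

[9] J. Saunderson, Limitations on the expressive power of convex cones without long chains of faces, *SIAM J. Optim.*, 30: 1033–1047, 2020.

[10] C. Scheiderer, Second-order cone representation for convex sets in the plane, *SIAM J. Appl. Algebra Geom.*, 5: 114–139, 2021.

[11] A. Shapiro and A. Nemirovski, Duality of linear conic problems, preprint, Georgia Institute of Technology, 2003.

[12] C. Zălinescu, On duality gap in linear conic problems, *Optim. Lett.*, 6: 393–402, 2012.
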